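# Separation for iterated regressions induced by triangular systems

Claude

*Autonomous unpublished manuscript*

**Summary.** In an iterated regression the fitted values of one regression become the response of the next. We ask which variables drop out whenever the distribution is generated over a given directed acyclic graph. For a single regression, linear systems and general densities are known to give the same answer. We show that they agree for all iterated regressions if and only if no two non-adjacent nodes have a common child. For densities with unrestricted sample spaces we give a necessary and sufficient criterion, which prunes the sets of regressors in polynomial time. For linear systems of scalar variables, with no bound on the number of stages, recognizing the structural 0s is equivalent to symbolic determinant identity testing, even on trees. For every graph a product of 0–1 matrices of fixed size decides the question for densities, but on a tree with seven nodes no such product decides it for linear systems.

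*Keywords*: Concentration graphs; Directed acyclic graphs; Edge matrices; Gibbs sampling; Iterated conditional expectations; Polynomial identity testing

## 1. Introduction

### 1.1. Triangular systems and iterated regressions

Let $G$ be a directed acyclic graph, the parent graph, on nodes $N=\{1,\ldots,d\}$, with arrows pointing from larger to smaller numbers. A triangular system of densities over $G$ has

$$f_N=\prod_{v\in N}f_{v|\mathrm{par}_v}. \tag{1}$$

Its linear counterpart is a set of recursive regression equations with uncorrelated residuals.

Wermuth and Cox (2004) used the linear systems as a guide to the general ones. They found the structural 0s of induced parameter matrices by adding and multiplying 0–1 matrices, called edge matrices. They then showed that each such 0 is an independence in every system (1).

We ask whether this programme survives when regressions are composed. Suppose that $Y_i$ is regressed on the variables in a set $C_1$, the fitted values on those in $C_2$, and so on up to $C_k$. This happens when a predicted score replaces a response in a later analysis. It also describes the action of successive block updates in a Gibbs sampler. Which variables in $C_k$ must drop out of the result?

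A small example shows that the two kinds of system can now disagree. Take the graph $b\rightarrow h\leftarrow c$, regress $Y_b$ on $(Y_c,Y_h)$ and regress the fitted values on $(Y_b,Y_c)$. In a linear system the first fitted value is, like $Y_b$, uncorrelated with $Y_c$, so the final coefficient of $Y_c$ is 0. Now let $Y_b=\pm1$ with equal probabilities, let $Y_c$ take values 0 and 1, and let $Y_h=Y_bY_c$. Then

$$E\{E(Y_b\mid Y_c,Y_h)\mid Y_b,Y_c\}=Y_bY_c .$$

We show that the usual order of difficulty is in fact reversed. For densities with unrestricted sample spaces there is a simple and complete graphical criterion. For linear systems, long sequences of regressions can carry out arbitrary polynomial arithmetic, and their structural 0s are as hard to recognize as the vanishing of a symbolic determinant.

For one stage the question is settled by separation in directed acyclic graphs; see Lauritzen *et al.* (1990), Geiger and Pearl (1990), Meek (1995) and, for the matrix form, Marchetti and Wermuth (2009). Sullivant *et al.* (2010) extended the linear theory to all minors of the covariance matrix. For densities, Tikka and Karvanen (2017) simplify sums of products of conditional probabilities by a procedure that is complete relative to a specified class of simplifications. Freni *et al.* (2026) test causal formulae by random evaluation, with guarantees relative to a parametric submodel. We know of no earlier necessary and sufficient graphical criterion for iterated regressions.

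### 1.2. Outline of the paper

Section 2 gives definitions. The criterion for densities is proved in Section 3, and Section 4 identifies the graphs for which it is also the criterion for linear systems. Section 5 constructs polynomials as linear iterated regression coefficients. Section 6 draws the consequences for calculations with edge matrices, and Section 7 gives some uses and limitations.

## 2. Terminology and induced concentration graphs

### 2.1. Two kinds of separation

A *sequence* is a list $\mathbf C=(C_0,\ldots,C_k)$ of subsets of $N$, with $k\ge1$. The sets may overlap. The sample spaces in system (1) are arbitrary, and may be discrete. Let $E_C$ denote conditional expectation given $Y_C$, acting on square integrable functions, and put

$$E_{\mathbf C}=E_{C_k}\cdots E_{C_1}E_{C_0}.$$

A node $j\in C_k$ is *separated* by $\mathbf C$ if, in every system (1) over $G$ and for every $\psi$, the function $E_{\mathbf C}\psi$ is almost surely a function of $Y_{C_k\setminus j}$.

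A linear triangular system has scalar, mean-centred variables with $AY=\varepsilon$. Here $A$ is unit upper triangular, with non-zero off-diagonal elements exactly at the arrows of $G$, and $\Delta=\mathrm{cov}(\varepsilon)$ is diagonal and positive definite. Thus $\Sigma=A^{-1}\Delta A^{-\mathrm T}$. Let $P_C$ denote least squares projection on $Y_C$ and put

$$\Pi_{C|D}=\Sigma_{CD}\Sigma_{DD}^{-1},\qquad \Pi_{\mathbf C}=\Pi_{C_0|C_1}\Pi_{C_1|C_2}\cdots\Pi_{C_{k-1}|C_k}.$$

Row $i$ of $\Pi_{\mathbf C}$ contains the coefficients of $P_{C_k}\cdots P_{C_1}Y_i$. An element is a structural 0 if it vanishes in every linear system over $G$. By continuity it then also vanishes when some arrows have coefficient 0. Node $j$ is *linearly separated* if column $j$ of $\Pi_{\mathbf C}$ consists of structural 0s.

In the Gaussian system with covariance matrix $\Sigma$, the operators $E_C$ and $P_C$ agree on linear functions. Hence separation implies linear separation.

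Let $\mathrm{Ed}[M]$ have 0s at the structural 0s of $M$ and 1s elsewhere. Let $\mathrm{In}[M]$ indicate the non-zero elements of a numerical matrix, and put $\mathcal P_{C|D}=\mathrm{Ed}[\Pi_{C|D}]$. The obvious candidate for an edge matrix rule is

$$\mathrm{Ed}[\Pi_{\mathbf C}]=\mathrm{In}[\mathcal P_{C_0|C_1}\cdots\mathcal P_{C_{k-1}|C_k}]. \tag{2}$$

Wermuth and Cox (2004), section 3.4, used such product rules for particular parameter matrices and warned against applying them to every product.

### 2.2. The concentration graph of a margin

The *family* of $v$ is $\mathrm{fa}_v=\{v\}\cup\mathrm{par}_v$. For $S\subseteq N$, let $\mathrm{an}(S)$ consist of $S$ and its ancestors, and call the nodes of $\mathrm{an}(S)\setminus S$ *hidden*. Link two nodes of $\mathrm{an}(S)$ when their families share a hidden node. The resulting connected classes are the *bundles* of $S$. The *border* of a bundle $B$ is

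$$\partial B=S\cap\bigcup_{v\in B}\mathrm{fa}_v .$$

Each hidden node occurs in the families of only one bundle. Integrating density (1) first over the nodes outside $\mathrm{an}(S)$, and then over the hidden nodes, therefore gives

$$f_S=\prod_B g_B(y_{\partial B}) \tag{3}$$

for some functions $g_B$.

Two nodes of $S$ are *neighbours in $S$* if they lie in the border of one bundle. Equivalently, they are joined in the moral graph of $\mathrm{an}(S)$ by a path whose inner nodes are hidden. This is adjacency in the concentration graph induced for $S$ (Lauritzen *et al.*, 1990), whose edge matrix is given in theorem 3(a) of Wermuth and Cox (2004). Our proofs use only the definition by bundles.

## 3. Iterated regressions induced by triangular systems of densities

### 3.1. Pruning a sequence

Let $C$ and $D$ be consecutive sets of a sequence, taken in either order. A node $b\in C\setminus D$ is *loose* if no node of $D\setminus C$ is its neighbour in $C\cup D$. A *pruning step* deletes a loose node $b$ from this one occurrence of $C$. A sequence with no loose node is *tight*.

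Deleting an irrelevant conditioning variable is a familiar step (Shachter, 1998), and Lauritzen and Nilsson (2001) iterate such deletions in influence diagrams. Here deletions are made with respect to both the preceding and the following set.

*Lemma 1* (invariance under pruning). A pruning step leaves $E_{\mathbf C}$ unchanged in every system (1).

*Proof.* Apply equation (3) to $S=C\cup D$. Every border containing $b$ lies within $C$, so $b\perp\!\!\!\perp D\setminus C\mid C\setminus b$. As $b\notin D$, this gives $E_CE_D=E_{C\setminus b}E_D$. Taking adjoints gives $E_DE_C=E_DE_{C\setminus b}$. □

At most $(k+1)d$ steps lead to a tight sequence, and each step alters at most two induced concentration graphs. Pruning therefore takes polynomial time.

For example, take the graph $b\rightarrow h\leftarrow c\rightarrow j$ and the sequence $(\{b\},\{c,h\},\{j\})$. Node $h$ is loose with respect to the last set. Once it is deleted, $c$ is loose with respect to the first set, and then all the sets become empty. So $j$ is separated, although the right-hand side of rule (2) equals 1.

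### 3.2. Marks of a tight sequence

We now prepare to show that nothing drops out of a tight sequence. Fix a tight $\mathbf C$ and put $S_t=C_t\cup C_{t+1}$ for $0\le t<k$. A bundle of $S_t$ is a *bridge* if its border meets both $C_t\setminus C_{t+1}$ and $C_{t+1}\setminus C_t$. Tightness says that every node in either of these two differences lies in the border of a bridge.

We use the times $0,\frac12,1,\ldots,k$, with $C_t$ at time $t$ and $S_t$ at time $t+\frac12$. For a node $v$, join the integer $t$ to the adjacent half-integers whenever $v\in C_t$. This divides the times into intervals, the *spells* of $v$. If $v\notin C_t$ then $\{t\}$ is a spell by itself, so every other spell of $v$ lies wholly before or wholly after $t$.

A *mark* $e$ has a set of nodes, which it is said to contain, and a time $\tau(e)$. There are two kinds.

(a) For each node $v$ of each bridge of $S_t$ there is an *inner mark*, with *head* $v$, node set $\mathrm{fa}_v$ and time $t+\frac12$.

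(b) There are two *end marks*: $\alpha$, with node set $C_0$ and time 0, and $\omega$, with node set $C_k$ and time $k$.

For a spell $J$ of $v$, let $Q(v,J)$ be the set of marks that contain $v$ and have their time in $J$.

*Lemma 2* (marks in a spell). If a spell $J$ of $v$ includes an integer $t$ with $v\in C_t$, then $Q(v,J)$ includes a mark at the first time of $J$ and another at the last. No set $Q(v,J)$ has exactly one element.

*Proof.* The first time of such a spell is either 0, in which case $\alpha$ contains $v$, or $s+\frac12$ with $v\in C_{s+1}\setminus C_s$. In the latter case $v$ is in the border of a bridge of $S_s$, and so in a mark at that time. The argument for the last time is symmetric.

Any other spell is a single time. If this is an integer, $Q(v,J)$ is empty. If it is $t+\frac12$ and some mark at that time contains $v$, then $v$ is hidden for $S_t$. It has a child in $\mathrm{an}(S_t)$, and both $v$ and this child belong to the bridge of that mark. They are the heads of two marks containing $v$. □

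### 3.3. The separation criterion

*Theorem 1* (separation for iterated regressions). Let $\mathbf C^*=(C_0^*,\ldots,C_k^*)$ be a tight sequence obtained by pruning $\mathbf C$.

(a) In every system (1), $E_{\mathbf C}=E_{\mathbf C^*}$.

(b) There is a system (1), with finite sample spaces and positive probabilities, and a function $\psi$ such that $E_{\mathbf C}\psi$ depends on every variable in $C_k^*$.

Hence $j\in C_k$ is separated if and only if $j\notin C_k^*$.

*Proof.* Part (a) follows from lemma 1. For part (b) we may assume that $\mathbf C$ is tight. We construct a family of systems and show that one Taylor coefficient of the iterated regression has exactly one contributing term.

*Step 1: the family.* Let $Y_v$ be a vector of signs $\xi_{v,e}=\pm1$, one for each mark $e$ containing $v$, subject to

$$\prod_{e\in Q(v,J)}\xi_{v,e}=1\qquad\text{for every spell }J\text{ of }v.$$

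If $v$ is in no mark, let $Y_v$ be an independent fair coin. All densities and integrals refer to the uniform probability measures on these spaces. For a set $Q$ of marks containing $v$,

$$\int\prod_{e\in Q}\xi_{v,e}\,\mathrm dy_v=\begin{cases}1&\text{if $Q$ is a union of sets $Q(v,J)$},\\0&\text{otherwise.}\end{cases} \tag{4}$$

By lemma 2, each single sign has integral 0. Let $\chi_e$ be the product of the $\xi_{v,e}$ over the nodes of $e$, and define

$$f_{v|\mathrm{par}_v}=1+\sum_{e\text{ with head }v}\theta_e\chi_e .$$

For small $\theta$ these are positive conditional densities over $G$. Put $\psi=\chi_\alpha$ and

$$\Gamma(\theta)=\int\chi_\omega\,E_{\mathbf C}\psi\;\mathrm dy_{C_k}.$$

If $E_{\mathbf C}\psi$ does not depend on some $j\in C_k$, then integration of $\xi_{j,\omega}$ gives $\Gamma=0$. So it suffices to show that $\Gamma$ is not identically 0.

*Step 2: the expansion.* Writing out the conditional expectations gives

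$$\Gamma(\theta)=\int\chi_\alpha\chi_\omega\prod_{t=0}^{k-1}f_{S_t}\Big/\prod_{t=1}^{k}f_{C_t}, \tag{5}$$

where two factors use the same integration variable for $v$ exactly when their times lie in one spell of $v$. Substitute

$$f_{S_t}=\int f_N\,\mathrm dy_{N\setminus S_t},\qquad \frac1{f_{C_t}}=\sum_{m\ge0}(-1)^m\Big\{\int(f_N-1)\,\mathrm dy_{N\setminus C_t}\Big\}^m,$$

giving each of these integrals new variables of its own. Call each resulting copy of $f_N$ a *slot* at time $t+\frac12$, and each copy of $f_N-1$ a slot at time $t$.

Consider the coefficient in $\Gamma$ of $\prod\theta_e$, the product being over all inner marks. A term of this coefficient assigns every inner mark to one slot. Every slot at an integer time receives at least one mark, because $f_N-1$ has no constant term. Let $\pi(e)$ be the time of the slot of $e$, and put $\pi(\alpha)=0$ and $\pi(\omega)=k$.

Each $\chi_e$ occurs once in the term. By equation (4), the term vanishes unless all marks in each $Q(v,J)$ use the same integration variable for $v$. A non-zero term therefore has the following property:

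$$\text{the times }\pi(e),\ e\in Q(v,J),\text{ lie in a single spell of }v. \tag{6}$$

*Step 3: no mark can be delayed.* We show that $\pi(e)\le\tau(e)$, by induction on $\tau(e)$. This holds for $\alpha$. Let $B$ be a bridge of $S_t$, choose $b\in\partial B\cap(C_t\setminus C_{t+1})$, and let $e$ be a mark of $B$ containing $b$.

By lemma 2, the set $Q(b,J)$ that includes $e$ also includes a mark $e'$ with $\tau(e')\le t$. By induction $\pi(e')\le t$. Since $b\notin C_{t+1}$, the spell of $b$ that includes $\pi(e')$ ends before time $t+1$. Property (6) now gives $\pi(e)\le t+\frac12$.

Every other mark of $B$ is connected to $e$ by a chain of marks of $B$ in which successive marks share a hidden node. A hidden node is not in $C_{t+1}$, so property (6) passes the bound $\pi\le t+\frac12$ along the chain. This completes the induction.

*Step 4: no mark can be advanced.* Run the same induction backwards from $\omega$. For a bridge $B$ of $S_t$ use a node of $\partial B\cap(C_{t+1}\setminus C_t)$ and the mark at the last time of its spell. Neither this node nor any hidden node is in $C_t$, so all marks of $B$ have $\pi\ge t+\frac12$.

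Thus $\pi=\tau$. Each inner mark is in the unique slot at its own time, and there are no slots at integer times. Marks at the same time have different heads, so this assignment occurs exactly once in the expansion. By equation (4) its value is 1. Hence the coefficient is 1, and $\Gamma$ is not identically 0. □

Isolating a coefficient by counting maps of one finite structure into another is in the spirit of Lovász (1967). Here tightness in the two directions leaves only one map.

The quantity $\Gamma$ is rational in the conditional probabilities and linear in $\psi$. So part (b) holds for almost all systems on these sample spaces. If $C_0=\{i\}$, we may take $\psi$ to be a one-to-one numerical coding of $Y_i$.

*Corollary 1* (uniqueness of the end sets). The sets $C_0^*$ and $C_k^*$ do not depend on the order of pruning. They are the same for any two sequences whose operators agree in every system (1).

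*Proof.* By theorem 1, $C_k^*$ is the least set $S$ for which $E_{\mathbf C}\psi$ is always a function of $Y_S$. For $C_0^*$ apply this to the reversed sequence, whose operator is the adjoint. □

## 4. Parent graphs for which linear systems and densities agree

A sink-oriented V-configuration is a subgraph $i\rightarrow h\leftarrow j$ with $i$ and $j$ non-adjacent.

*Theorem 2* (transfer from linear systems to densities). For a parent graph $G$ the following are equivalent:

(a) $G$ has no sink-oriented V-configuration;

(b) separation and linear separation coincide for all sequences;

(c) they coincide for all sequences with $k=2$;

(d) rule (2) holds for all sequences.

*Proof.* Assume (a), and let $W$ be the adjacency matrix of the skeleton of $G$, that is, of $G$ with directions ignored. Every family is complete in the skeleton, so the off-diagonal elements of $\Sigma^{-1}=A^{\mathrm T}\Delta^{-1}A$ vanish wherever those of $W$ do.

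For $U=N\setminus D$ we have $\Pi_{U|D}=-(\Sigma^{UU})^{-1}\Sigma^{UD}$, where superscripts denote submatrices of $\Sigma^{-1}$. Element $(b,c)$ is therefore a structural 0 unless the skeleton has a path from $b$ to $c$ that meets $D$ only in $c$.

Now take $\Sigma^{-1}=I-\epsilon W$ with $\epsilon>0$ small. Eliminating the nodes in the order $1,2,\ldots$ creates no new non-zero element, because the parents of each node are mutually adjacent. So this matrix comes from a linear system over $G$. In it

$$\Pi_{U|D}=\sum_{m\ge0}\epsilon^{m+1}W_{UU}^mW_{UD},$$

which is positive wherever such a path exists. Rows of $\Pi_{C|D}$ belonging to nodes of $D$ are unit vectors. Thus, in this one system, every $\Pi_{C|D}$ is non-negative with indicator matrix $\mathcal P_{C|D}$. No cancellation can occur in products, which proves (d).

Let $C$ and $D$ be consecutive sets of a tight sequence. Each $c\in D$ either lies in $C$ or is joined to a node of $C\setminus D$ by a path of the skeleton whose inner nodes are outside $C\cup D$. In the chosen system, therefore, $\Pi_{C|D}$ has no zero column. By non-negativity, neither has $\Pi_{\mathbf C^*}$. Theorem 1(a), applied to the Gaussian system, shows that $\Pi_{\mathbf C^*}$ is a submatrix of $\Pi_{\mathbf C}$. So no node of $C_k^*$ is linearly separated. This proves (b), and hence (c).

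Conversely, suppose that $i\rightarrow h\leftarrow j$ is a sink-oriented V-configuration. Put $Z=\mathrm{an}(\{i,j\})\setminus\{i,j\}$ and

$$C_0=Z\cup\{i\},\qquad C_1=Z\cup\{h,j\},\qquad C_2=Z\cup\{i,j\}.$$

By acyclicity no common child of $i$ and $j$ is in $Z$, so $i\perp\!\!\!\perp j\mid Z$ by equation (3). The nodes $h$, $i$ and $j$ lie in one family, so the sequence is tight and $j$ is not separated.

In a linear system let $X=Y_j-P_{C_0}Y_j$, which equals $Y_j-P_ZY_j$. The coefficient of $Y_j$ in a regression on $Y_{C_2}$ is proportional to the covariance of the response with $X$. As $X$ is a linear function of $Y_{C_1}$,

$$\mathrm{cov}(P_{C_1}Y_v,X)=\mathrm{cov}(Y_v,X)=0\qquad(v\in C_0).$$

So $j$ is linearly separated, and (b) and (c) fail.

Finally, element $(i,j)$ of $\mathcal P_{C_0|C_1}$ is 1, as is seen by giving non-zero coefficients only to $i\rightarrow h$ and $j\rightarrow h$. Element $(j,j)$ of $\mathcal P_{C_1|C_2}$ is also 1. Hence (d) fails. □

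## 5. Iterated regressions induced by linear triangular systems

### 5.1. Elementary sequences in a tree

One might hope to account for the additional linear 0s by a few more graphical rules. To see the obstacle, let $T_n$, $n\ge2$, be the tree on $2n+3$ nodes with arrows

$$r_l\rightarrow h_l\leftarrow a\qquad(l=0,\ldots,n).$$

Standardize the variables and denote each by its node. Put $p_l=\mathrm{corr}(r_l,h_l)$ and $q_l=\mathrm{corr}(a,h_l)$. These are arbitrary non-zero numbers subject to $p_l^2+q_l^2<1$. For $l\ne m$ we have $\mathrm{corr}(h_l,h_m)=q_lq_m$, and all remaining correlations are 0. Write

$$x_l=p_l^2,\qquad u_l=p_lq_l,\qquad w_l=u_l^2 .$$

We use the uncorrelated variables $r_l$ as registers, the *content* of a register being its coefficient in the current fitted value. The idea of computing by elementary linear operations on registers is taken from Ben-Or and Cleve (1992). In sequences we omit the braces around single nodes.

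*Lemma 3* (elementary sequences). For $l\ne m$, successive least squares projections have the following effects.

(a) The sequences $(r_l,h_l,r_l)$ and $(r_l,h_l,a,h_l,r_l)$ send $r_l$ to $x_lr_l$ and to $w_lr_l$ respectively.

(b) The sequence $(r_l,h_l,h_m,r_m)$ sends $r_l$ to $u_lu_mr_m$.

(c) The sequences $(r_l,\{h_l,h_m\},r_l,h_l,h_m,r_m)$ and $(r_l,h_l,r_l,\{h_l,h_m\},r_m)$ send $r_l$ to $\gamma_{lm}r_m$ and to $-\gamma_{lm}r_m$ respectively, where $\gamma_{lm}=x_lu_lu_m/(1-q_l^2q_m^2)$.

(d) The sequence $(\{r_l,r_m\},\{h_l,r_m\},\{r_l,a,r_m\},\{r_l,h_m\},\{r_l,r_m\})$ sends $r_l$ to $x_lr_l+u_lu_mr_m$, and $r_m$ to $x_mr_m$.

If registers that do not occur in one of these sequences are added to all its sets, their contents are preserved and the stated effect is unchanged.

*Proof.* Projection on uncorrelated standardized variables has the covariances as its coefficients. This gives (a) and (b). In case (d) it gives

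$$r_l\mapsto p_lh_l\mapsto x_lr_l+u_la\mapsto x_lr_l+u_lq_mh_m\mapsto x_lr_l+u_lu_mr_m$$

and $r_m\mapsto r_m\mapsto r_m\mapsto p_mh_m\mapsto x_mr_m$.

For (c), the projection of $r_l$ on $\{h_l,h_m\}$ is

$$p_l(h_l-q_lq_mh_m)/(1-q_l^2q_m^2).$$

Its covariance with $r_l$ is $x_l/(1-q_l^2q_m^2)$ and its covariance with $r_m$ is $-u_lu_m/(1-q_l^2q_m^2)$. Combine the first with (b) and the second with (a).

Added registers are uncorrelated with all variables in the sequence, so each projection acts separately on the two parts. □

Let $R=\{r_1,\ldots,r_n\}$, leaving $r_0$ as a spare register. A *block* is a sequence that starts and ends with $R$. With $e_l=u_lr_l$, a block *has matrix* $M$ if it sends $e_l$ to $\sum_mM_{lm}e_m$. Placing blocks one after another multiplies their matrices in the same order.

*Lemma 4* (diagonal matrices). Let $D$ be a diagonal matrix, each diagonal element being plus or minus a product of at most three of $x_1,\ldots,x_n,w_1,\ldots,w_n$, with repetitions allowed. There is a block of length $O(n^2)$ with matrix $\kappa D$, where the scalar $\kappa$ is non-zero in every linear system over $T_n$.

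*Proof.* A *shift* moves contents from $r_1$ to $r_0$, then from $r_2$ to $r_1$, and so on up to the move from $r_n$ to $r_{n-1}$, and finally from $r_0$ to $r_n$. Each move goes to an unoccupied register, and the other occupied registers are kept in all the sets. Make the first move by lemma 3(c) and the others by lemma 3(b).

After $n$ shifts each content is back in its own register and has made each of the $n+1$ moves exactly once. All contents have therefore been multiplied by the same non-zero $\kappa$, apart from a sign that can be chosen separately for each by lemma 3(c). Each content also visits every register. While it is in $r_m$ we can multiply it, and no other, by $x_m$ or $w_m$ using lemma 3(a). □

### 5.2. Polynomials as regression coefficients

Let $F_{lm}$ be the $n\times n$ matrix with 1 in position $(l,m)$ and 0s elsewhere. Call $I+cF_{lm}$ *elementary* if $l\ne m$ and $c\in\{\pm1,\pm x_1,\ldots,\pm x_n\}$.

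*Theorem 3* (polynomials induced by a tree). Let $M(x)$ be a product of $L\ge1$ elementary matrices. One can construct in polynomial time a sequence $\mathbf C$ in $T_n$, with $C_0=\{r_1\}$, $C_k=R$ and $k=O(Ln^2)$, such that in every linear system over $T_n$

$$[\Pi_{\mathbf C}]_{r_1,r_m}=\lambda_m\,M_{1m}(x_1,\ldots,x_n),\qquad\lambda_m\ne0\qquad(m=1,\ldots,n).$$

In particular, $r_m$ is linearly separated if and only if $M_{1m}$ is the zero polynomial.

*Proof.* Fix an elementary matrix $I+cF_{lm}$. Lemma 3(d) gives a block whose matrix $H$ differs from $I$ only in

$$H_{ll}=x_l,\qquad H_{lm}=w_l,\qquad H_{mm}=x_m .$$

Let $D_1$ be diagonal, with $cx_m$ in position $l$ and $w_l$ elsewhere. Let $D_2$ be diagonal, with $w_l$ in position $l$, $cx_l$ in position $m$ and $cx_lx_m$ elsewhere. Then

$$D_1HD_2=c\,w_lx_lx_m\,(I+cF_{lm}).$$

By lemma 4, some block of length $O(n^2)$ has as its matrix a non-zero multiple of $I+cF_{lm}$.

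Let $\mathbf C$ consist of $\{r_1\}$ followed by these blocks, one for each factor of $M$. Returning from the $e_l$ to the original variables only rescales rows and columns. The last assertion holds because $(x_1,\ldots,x_n)$ ranges over $(0,1)^n$. □

A *branching program* is a directed multigraph on vertices $1,\ldots,n$, with edges pointing to larger vertices and labelled from $\{\pm1,\pm x_1,\ldots,\pm x_n\}$. Its value is the sum, over all directed paths from 1 to $n$, of the products of the labels. Multiply the elementary matrices of its edges in increasing order of their starting vertices. Element $(1,n)$ of the product is then the value of the program.

Every polynomial with integer coefficients is such a value, for $n$ large enough, since a separate path can be used for each signed monomial. By theorem 3 it is therefore, up to a non-vanishing factor, an iterated regression coefficient.

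*Symbolic determinant identity testing* is the problem of deciding whether a square matrix, whose elements are integers or variables, has determinant identically 0.

*Corollary 2* (difficulty of linear separation). Deciding from $G$, $\mathbf C$ and $j$ whether $j$ is linearly separated is equivalent, under deterministic polynomial time reductions, to symbolic determinant identity testing. This remains true if $G$ is restricted to the trees $T_n$.

*Proof.* The determinant of a matrix is the path sum of an acyclic graph, constructible in polynomial time, whose edge labels are $\pm1$ or elements of the matrix (Mahajan and Vinay, 1997). An integer label can be replaced by a subgraph with labels $\pm1$ and size proportional to its number of binary digits, because two parallel edges double a path sum. Isolated inner vertices can be added so that $n$ is at least the number of variables. Theorem 3 now gives one reduction.

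For the other, let $b_0$ be a vector of new variables indexed by $C_0$. For $t=1,\ldots,k$ consider the equations

$$A^{\mathrm T}\eta_t=b_t-b_{t-1},\qquad A\zeta_t+\Delta\eta_t=0,\qquad[\zeta_t]_{C_t}=0.$$

The unknowns are $\eta_t,\zeta_t\in\mathbb R^N$ and $b_t\in\mathbb R^{C_t}$, and each $b_t$ is extended to $N$ by 0s. Elimination of $\eta_t$ and $\zeta_t$ leaves the normal equations $[\Sigma(b_t-b_{t-1})]_{C_t}=0$. So this square system has a unique solution, with $b_k=\Pi_{\mathbf C}^{\mathrm T}b_0$.

The coefficients and right-hand sides of the system can be written as 0, $\pm1$ or variables. By Cramer's rule, $j$ is linearly separated exactly when one symbolic determinant of order at most $3kd$ vanishes identically. □

Linear separation can thus be tested by evaluation at random parameter values (Schwartz, 1980). But a graphical criterion checkable in deterministic polynomial time, even for trees alone, would give such an algorithm for symbolic determinants. We know of none, and its existence would imply lower bounds in circuit complexity (Kabanets and Impagliazzo, 2004).

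## 6. Edge matrices for iterated regressions

There is also an unconditional contrast between the two kinds of system. Fix $G$. A *product rule* consists of square 0–1 matrices $\mathcal M_C$ of a common finite size, one for each $C\subseteq N$, and of 0–1 vectors $z$ and $z_j$, $j\in N$. It *decides* a kind of separation if, for all sequences and all $j\in C_k$, that separation holds exactly when

$$z^{\mathrm T}\mathcal M_{C_0}\cdots\mathcal M_{C_k}z_j=0 .$$

The test suggested by rule (2) has this form, with one index for each pair of a set and a node in it, and one starting index. We allow matrices of any size, provided that it does not depend on the sequence.

*Theorem 4* (existence of product rules).

(a) For every parent graph some product rule decides separation.

(b) For the seven-node tree $T_2$ no product rule decides linear separation.

*Proof.* For (a), let $U$ be a list of sets, possibly empty, with operator $E_U$. Let $\phi_U(C,D)=(C^*,D^*)$ be the end sets after pruning $(C,U,D)$, which are well defined by corollary 1. By theorem 1(a), the operator $E_DE_UE_C$ is unchanged on multiplying it by $E_{D^*}$ on the left and $E_{C^*}$ on the right. Hence

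$$E_DE_UE_C=E_{D^*}E_UE_{C^*}. \tag{7}$$

We claim that $\phi_U$ and $\phi_V$ determine $\phi_{UV}$, where $UV$ is the concatenated list. Start from $(C,U,K,V,D)$ with $K=N$. Alternately replace $(C,K)$ by $\phi_U(C,K)$ and $(K,D)$ by $\phi_V(K,D)$. By equation (7) the operator does not change. The sets can only shrink, so the process reaches a triple $(C',K',D')$ that is fixed by both replacements.

Pruning $(C',U,K')$ and $(K',V,D')$ then leaves their ends intact. The two pruned sequences join at $K'$ to form a tight sequence with the original operator. By corollary 1, $\phi_{UV}(C,D)=(C',D')$, which proves the claim.

There are only finitely many maps $\phi_U$. Use them as indices, and let $\mathcal M_C$ have a single 1 in row $\phi_U$, in column $\phi_{UC}$. Let $z$ indicate the map of the empty list. Let $z_j$ indicate the maps $\phi$ for which $j$ is in the second set of $\phi(N,N)$. By theorem 1 and corollary 1 this rule decides separation.

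For (b), let $U$ and $V$ be the blocks constructed in theorem 3 for $I+F_{12}$ and $I-F_{12}$. Consider $\{r_1\}$ followed by $\mu$ copies of $U$ and $\nu$ copies of $V$. Here $M_{12}=\mu-\nu$, so $r_2$ is linearly separated exactly when $\mu=\nu$.

Given a product rule, let $\mathcal U$ be the product of its matrices along $U$. There are $\mu\ne\mu'$ with $\mathrm{In}[\mathcal U^{\mu}]=\mathrm{In}[\mathcal U^{\mu'}]$. Since all matrices are non-negative, the rule gives the same answer for $(\mu,\mu)$ as for $(\mu',\mu)$. One of the two answers is wrong. □

## 7. Using the results

### 7.1. Fitted scores and block updates

The glucose control example of Wermuth and Cox (2004) has arrows $W\rightarrow Z\rightarrow X\rightarrow Y$ and $W\rightarrow Y$. Suppose that $X$ is predicted from $(Y,Z,W)$ and that the score is then regressed on $(X,Z,W)$, to check whether it depends on $W$ for given $X$ and $Z$.

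By the calculation in theorem 2, least squares gives $W$ a population coefficient of exactly 0. The sequence is tight, however, so with unrestricted regression functions $W$ need not drop out. The vanishing linear coefficient is forced by the graph and is no evidence that $W$ is irrelevant.

Next, consider a Gibbs sampler that updates all variables outside $C_k$, then all outside $C_{k-1}$, and so on down to $C_0$. Its transition operator is $E_{\mathbf C}$; see Diaconis *et al.* (2010) for this view of Gibbs updates. By theorem 1, the final state is independent of the initial state in every system over $G$ if and only if pruning empties the sequence.

For the graph $b\rightarrow h\leftarrow c$ the sequence

$$(\{b\},\{c,h\},\{b,c\},\{b,h\},\{c\})$$

is tight. Yet its linear coefficient is 0: the first two stages return a multiple of $Y_b$, the third preserves it and the fourth removes it. This schedule therefore gives an independent draw for every Gaussian system over the graph, but not for every discrete one.

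### 7.2. Scope of the criteria

Pruning refers only to independences among the variables that occur in the sequence. Two parent graphs with unobserved nodes that imply the same independences among the observed variables therefore imply the same separations for all iterated regressions among them.

Two restrictions remain. The sample spaces in theorem 1(b) grow with the sequence, and we have not shown that binary variables suffice. Corollary 2 and theorem 4(b) use an unbounded number of stages, so they do not exclude a graphical criterion for linear separation with a fixed number of stages.
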